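# Unbiased Policy Evaluation to Relative Accuracy: Which Value Function Classes Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo policy evaluation becomes infeasible when the value of a policy is very small, as with failure and stock-out probabilities. A well-designed behavior policy can help, but its guarantees presuppose value functions that are already accurate up to a multiplicative factor. We determine what prior knowledge breaks this circle. The evaluator has a simulator that can be restarted from visited states, and knows a finite class containing the action-value function of the target policy. Rewards are nonnegative and each transition has bounded relative variance. We introduce the *needle dimension* of a class. For classes of polynomial log-cardinality, we prove that evaluation to relative accuracy takes polynomially many simulator calls if and only if this dimension is polynomial. The estimator is exactly unbiased, even when the class is wrong. Its cost depends on neither the number of states nor the magnitude of the value, and it needs no coverage or Bellman completeness condition. Without restarts, the cost can be exponential even when the optimal behavior policy has constant relative variance.

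## 1. Introduction

In many sequential problems of operations research, the quantity to be evaluated is small. Examples are the probability that an inventory policy exhausts its stock and the probability that a controller causes a failure. An estimate of such a value $J$ is useful only if its error is small compared with $J$. On-policy Monte Carlo then needs about $1/J$ episodes, which can be exponential in the horizon $T$.

Liu et al. (2023) reduce the variance of unbiased evaluation by designing the behavior policy. They derive the optimal design for per-decision importance sampling and fit a related design to offline data. Their sample-complexity theorem assumes that the fitted function has uniformly bounded *relative* error, and its bound contains a term exponential in $T$. Standard analyses of offline fitting control additive error, which says nothing about exponentially small values. The problem is therefore circular. Efficient sampling requires relatively accurate values, and learning those values requires efficient sampling.

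We ask what must be known in advance to escape this circle. We model prior knowledge as a class $\mathcal F$ that contains the action-value function, and we let the simulator be restarted from any state it has produced. We prove four results.

1. **A necessary and sufficient condition.** For classes of polynomial log-cardinality, polynomial cost is possible exactly when the needle dimension is polynomial (Theorem 7.2). In particular, if a class makes evaluation tractable at horizon one, it does so at every horizon.
2. **An unbiased algorithm that learns its own design.** The algorithm is unbiased on every MDP with nonnegative rewards. Under our assumptions its variance is at most $\varepsilon^2J^2$, at a cost independent of $J$ (Theorems 6.1 and 7.1).
3. **Consequences for standard classes.** Linear and log-linear classes of dimension $d$ have polynomial cost. Under constant-factor misspecification, linear classes remain polynomial, while log-linear classes have worst-case cost $\exp(\tilde\Theta(d^{1/3}))$. Sums of two exponentials can cost $e^{\Omega(d)}$ with no misspecification (Proposition 8.1).
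4. **The need for restarts.** There is a class for which our algorithm is polynomial, but every method that only chooses behavior policies needs $\Omega(2^T)$ episodes (Proposition 8.2).

**Roadmap.** Sections 2 and 3 cover earlier work and the model. Section 4 treats the one-step problem. Section 5 analyzes sampling with an unverified guide, and Section 6 shows how to learn and verify one. Section 7 proves the characterization, Section 8 gives examples, and Section 9 concludes.

## 2. Related Work

**Behavior Policy Design and Splitting.** Hanna et al. (2017) search for low-variance behavior policies by gradient methods, and Liu et al. (2023, 2025) give closed forms. When trajectories can be copied, splitting and particle methods are efficient given a suitable importance function or suitable stability conditions (Dean and Dupuis 2009, Cérou et al. 2011). The principle that a crude multiplicative oracle yields accurate estimates goes back to Sinclair and Jerrum (1989). Golowich et al. (2026) combine such an oracle with a finite class to speed up sampling. Fan et al. (2026) and Yang et al. (2026) develop practical methods for learning the importance function or the proposal. We assume no multiplicative oracle, and we identify the classes from which an adequate guide can be learned.

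**Learning Value Functions from a Simulator.** Cheng and Weare (2024) show that tabular temporal-difference learning can have polynomial relative asymptotic variance for exponentially rare events. With restarts, Yin et al. (2022) treat linear values, and Mhammedi et al. (2024) treat general classes under a coverability condition. Both give additive guarantees for control.

The closest algorithmic result is that of Foster et al. (2025), who learn linear KL-regularized values with restarts. For deterministic transitions, their setting corresponds to our log-linear example. From these papers we take the pattern of testing a value function at stored states and repairing it after a failed test. Our theorem covers arbitrary finite classes and has a converse for each of them. It can give polynomial cost when both coverability and the eluder dimension (Russo and Van Roy 2013) are exponential.

**Query Learning.** The needle number is a one-sided multiplicative variant of the star number (Hanneke and Yang 2015), which Foster et al. (2021) extended to real-valued classes. Predicting with a median and checking the prediction on a small set follows Littlestone (1988) and Hegedűs (1995). The new difficulty is that a value cannot be queried directly. Each query is itself a rare-event problem, so a direct recursion has cost exponential in $T$.

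## 3. Background

An MDP has a standard Borel state space, a finite action set $\mathcal A$, times $t=0,\dots,T-1$, and an initial state $s_0$. A random initial state can be modeled by one extra step. Rewards are nonnegative and may be random. The target policy $\pi$ is known. Its value functions $v_t$ and $q_t$ are finite, $v_T=q_T=0$, and $J\doteq v_0(s_0)$.

A *call* specifies a time $t$, a state $s$ already seen at time $t$, and an action $a$. It returns a fresh draw $(R,S')$ of the reward and the next state. If transitions are deterministic, one ordinary episode implements a call by replaying actions. In online matching with known rewards and inventory updates, a call needs only one fresh arrival.

For $a,b\ge0$, write $a\sim_\gamma b$ if $a\le e^\gamma b$ and $b\le e^\gamma a$. We use the convention $0/0=0$.

**Assumption 1 (One-Step Relative Variance).** There is a known $B\ge1$ such that, for all $t,s,a$,
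$$\mathbb E\big[(R+v_{t+1}(S'))^2\mid t,s,a\big]\le B\,q_t(s,a)^2 .$$

For deterministic rewards this reads $\omega_{\pi,t}\le(B-1)q_{\pi,t}^2$ in the notation of Liu et al. (2023). It permits exponentially small values with constant $B$. Some such condition is needed, since merely observing a reward of probability $1/B$ takes order $B$ calls.

Each pair $x=(s,a)$ has a known descriptor $\phi_t(x)$ in a set $\mathcal Z$. Let $\mathcal F$ be a known finite class of functions $\mathcal Z\to[0,\infty)$, not all zero. We abbreviate $f(\phi_t(x))$ to $f(x)$.

**Assumption 2 (Approximate Realizability).** For each $t$ there is $f_t^*\in\mathcal F$ with $q_t(x)\sim_\eta f_t^*(x)$ for all $x$.

Infinite classes enter through a finite net on the logarithmic scale. For example, the class $\{e^{\langle\theta,z\rangle}:\|\theta\|\le\Theta\}$ on the unit ball of $\mathbb R^d$ has an $\eta$-net with $\ln|\mathcal F|\le d\ln(1+2\Theta/\eta)$.

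Offline data may be used to form distributions $P_0,\dots,P_{T-1}$ on $\mathcal F$. We assume a known bound
$$\Lambda\ge\sum_t\ln\frac1{P_t(f_t^*)}.$$
With no offline data, uniform distributions give $\Lambda=T\ln|\mathcal F|$.

## 4. Relative Accuracy in Statistics

At horizon one, the task is to estimate a weighted sum of values of an unknown $f\in\mathcal F$. The obstacle is a large value that leaves no trace at other points.

**Definition 4.1 (Needles).** Let $\gamma>0$ and $K\ge e^\gamma$. A *$(\gamma,K)$-needle family* is a list of triples $(z_j,y_j,f_j)\in\mathcal Z\times[0,\infty)\times\mathcal F$ such that
$$f_j(z_j)>Ky_j,\qquad f_j(z_i)\sim_\gamma y_i\quad\text{for all }i\ne j .$$
The *needle number* $\mathfrak n(\gamma,K)$ is the largest size of such a family. The *needle dimension* is
$$\mathfrak s(\mathcal F)\doteq\min\{k\ge3:\ \mathfrak n(k^{-1/2},k)<k\},$$
where $k$ ranges over the integers.

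The functions in a family are distinct, so $1\le\mathfrak n\le|\mathcal F|$ and $\mathfrak s$ is finite. The definition is one-sided: it does not count hidden small values.

**Theorem 4.2 (Lower Bound).** Let $k\doteq\min\{\mathfrak n(\gamma,K)-1,\lfloor K/(4e^\gamma)\rfloor\}\ge1$. Consider any procedure, biased or not, that makes at most $Q$ calls. Suppose that $\Pr(|\hat J-J|\le J/2)\ge3/4$ on every MDP with $T=1$ and $k$ actions that satisfies Assumptions 1 and 2 with $B=2$.

1. If $\eta=0$ and $\gamma\le1/2$, then $Q\ge\min\{k/4,\ 1/(32\gamma^2)\}$.
2. If $\eta=\gamma$, then $Q\ge k/2$.

Appendix A.1 contains the proof. In the other direction, a small needle number lets a few spot checks verify an upper bound on a set of any size.

**Lemma 4.3 (Audit Distribution).** Let $U$ be a finite nonempty set of pairs and let $g:U\to[0,\infty)$. Call $f\in\mathcal F$ *dangerous* if $f(x)>Kg(x)$ for some $x\in U$. There is a distribution $\lambda$ on $U$ such that every dangerous $f$ satisfies
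$$\lambda\{x:f(x)\not\sim_\gamma g(x)\}\ge\frac1{2\mathfrak n(\gamma,K)} .$$

*Proof.* We may assume that some function is dangerous. For each dangerous $f$, fix $x_f$ with $f(x_f)>Kg(x_f)$. Write $f\to f'$ if $f(x_{f'})\not\sim_\gamma g(x_{f'})$. Since $K\ge e^\gamma$, we have $f\to f$.

Join distinct $f,f'$ by an edge if $f\to f'$ or $f'\to f$. An independent set of this graph is a needle family, with points $x_f$ and reference values $g(x_f)$. Its independence number is therefore at most $\mathfrak n$.

Let $f,f'$ be independent draws from any distribution on the dangerous functions. The theorem of Motzkin and Straus (1965) states that two independent, identically distributed vertices are equal or adjacent with probability at least the reciprocal of the independence number. By symmetry, $\Pr(f\to f')\ge1/(2\mathfrak n)$. Hence some $x\in U$ has $\Pr(f(x)\not\sim_\gamma g(x))\ge1/(2\mathfrak n)$. The minimax theorem for finite games gives $\lambda$. ∎

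## 5. Relative Accuracy in Reinforcement Learning

### 5.1. Populations and Behavior Distributions

A *population* at time $t$ is a finitely supported nonnegative measure $\nu$ on pairs whose states have been seen at time $t$. Write $\nu[h]\doteq\sum_x\nu(x)h(x)$. A *behavior distribution* is a probability distribution $\mu$ on the support of $\nu$. It chooses both the state to continue from and the action.

A *step* of size $n$ draws $X_1,\dots,X_n$ independently from $\mu$ and makes one call at each, obtaining $(R_i,S_i')$. With weights $W_i\doteq\nu(X_i)/(n\mu(X_i))$, it collects $C\doteq\sum_iW_iR_i$ and forms the next population
$$\nu'\doteq\sum_{i}W_i\sum_a\pi_{t+1}(a\mid S_i')\,\delta_{(S_i',a)} .$$
At the last time we set $\nu'=0$. For the analysis, define
$$\Xi\doteq C+\nu'[q_{t+1}]=\sum_iW_i\big(R_i+v_{t+1}(S_i')\big).$$

**Lemma 5.1 (One Step).** On every MDP, $\mathbb E\,\Xi\le\nu[q_t]$. Equality holds if $\mu(x)>0$ whenever $\nu(x)q_t(x)>0$. In that case, under Assumption 1, for every $L>0$,
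$$\mathbb V(\Xi)\le\sigma^2,\qquad \Pr\big(\Xi<\nu[q_t]-\sigma\sqrt{2L}\big)\le e^{-L},\qquad \sigma^2\doteq\frac Bn\sum_x\frac{\nu(x)^2q_t(x)^2}{\mu(x)} .$$

The support condition is the enlarged one used by Liu et al. (2023). The lower-tail bound is Maurer's (2003) inequality. Appendix A.2 gives a short proof.

### 5.2. Runs with an Unverified Guide

Fix $\gamma>0$ and $K\ge e^\gamma$, and let $\mathfrak n=\mathfrak n(\gamma,K)$. For a positive integer $L$ chosen later, set
$$\eta=\frac\gamma4,\quad \xi=\min\{\eta,1\},\quad K'=e^\eta K,\quad c=16e^\eta,\quad \alpha=\frac{\xi}{3T\sqrt c},\quad n=\Big\lceil\frac{2LBK'}{\alpha^2}\Big\rceil .\tag{1}$$
Assumption 2 with any smaller parameter implies Assumption 2 with this $\eta$.

A *guide* is a sequence of nonnegative functions $g_t$ on pairs. A *run* launched from $x$ at time $t$ uses steps of size $n$. Its first step has $\nu_t=\mu=\delta_x$. At each later time $u$, it computes $m_u\doteq\nu_u[g_u]$ and uses $\mu=\nu_ug_u/m_u$. If $m_u=0$, the run collects nothing further and all later populations are zero.

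Let $Y_u$ be the total collected at times $u$ and later. The output of the run is $Y_t$. Let $H_u\doteq\nu_u[q_u]$. At a time $u>t$, the run is

- *covered* if $q_u\le K'g_u$ on the support of $\nu_u$;
- *inflated* if $m_u>cY_u$.

Inflation can be observed, whereas coverage cannot. The run is *regular* if $\Xi_t\ge(1-\alpha)q_t(x)$ and
$$\Xi_u\ge H_u-\alpha\sqrt{m_uH_u}\quad\text{at every covered time }u>t.\tag{2}$$

**Lemma 5.2 (Self-Checking Runs).** Under Assumption 1, for any guide, $\mathbb E\,Y_t\le q_t(x)$, and the run is regular with probability at least $1-Te^{-L}$. A regular run has two properties.

1. If it is covered and not inflated at all times after $t$, then $Y_t\ge e^{-\xi}q_t(x)$.
2. If $u$ is its last inflated time and it is covered at all times from $u$ on, then $H_u\le2m_u/c$.

We prove this in Appendix A.3. A regular run that is covered throughout either recovers nearly all of the value or exhibits a population on which the guide is much too large. Overestimates thus reveal themselves, which is why a one-sided dimension suffices.

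## 6. Learning Behavior Distributions

We now learn a guide for a given population. Put
$$\ell=\lceil L/\xi\rceil,\qquad M=2\mathfrak nLT+\lceil2K'^2L\rceil,\qquad D=\lfloor3\Lambda\rfloor+1 .$$
To *audit* a pair $x$ at time $t$ means to launch $\ell$ independent runs from it and record their smallest output, $\tilde q(x)$.

An audit is reliable only if its own runs are covered, which calls for further audits. Lemma 4.3 keeps these from multiplying. One batch of audits at each time checks the populations of *all* earlier runs together, because the batch size does not depend on $|U|$.

**Algorithm 1 (Learning a Guide).** The input is a nonzero population $\nu$ at time $t_0$. Let $V_t$ initially be the support of $P_t$. Perform at most $D$ passes of the following form, breaking ties by a fixed rule.

1. *Predict.* For all $t$ and $x$, let $g_t(x)$ be a median of $f(x)$, where $f$ has law $P_t$ conditioned on $V_t$.
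2. *Audit forward.* For $t=t_0,\dots,T-1$:
   - Let $U_t$ be the support of $\nu$ if $t=t_0$. Otherwise let it be the union of the time-$t$ supports of all runs launched before time $t$ in this pass.
   - If $U_t$ is nonempty, audit $2\mathfrak nL$ independent draws from the distribution of Lemma 4.3 for $(U_t,g_t)$.
   - If $t=t_0$ and $\nu[g_t]>0$, also audit $\lceil2K'^2L\rceil$ independent draws from $\nu g_t/\nu[g_t]$.
3. *Inspect backward.* For $t=T-1,\dots,t_0$:
   - If an audit at time $t$ has $\tilde q(x)\not\sim_{\eta+\xi}g_t(x)$, keep only those $f\in V_t$ with $f(x)\sim_{\eta+\xi}\tilde q(x)$, and end the pass.
   - Otherwise, if some run is inflated at time $t$, take its population $\nu_t$ and its mass $m_t$. Keep only those $f\in V_t$ with $\nu_t[f]\le m_t/4$, and end the pass.
4. If the inspection made no cut, return $g_{t_0}$.

If the passes run out or some $V_t$ becomes empty, return the zero function.

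**Theorem 6.1 (Verified Guide).** Given $\delta\in(0,1)$, let $L$ be the least positive integer with $4DM\ell Te^{-L}\le\delta$. Algorithm 1 makes at most $DM\ell Tn$ calls on every MDP. Under Assumptions 1 and 2, with probability at least $1-\delta$, its output $g$ satisfies
$$q_{t_0}\le K'g\ \text{ on the support of }\nu,\qquad \nu[g]\;\nu[q_{t_0}^2/g]\le4e^{2\gamma}\,\nu[q_{t_0}]^2.\tag{3}$$

*Proof.* A pass has at most $M$ audits, an audit has $\ell$ runs, and a run makes at most $Tn$ calls. This gives the bound on calls.

*The good event.* Consider the following statements about a pass.

- (a) Every run is regular.
- (b) Every audit has $\tilde q(x)\le e^\xi q_t(x)$.
- (c) For each $t$, if $f_t^*$ is dangerous for $(U_t,g_t)$, then some pair audited at time $t$ has $f_t^*(x)\not\sim_\gamma g_t(x)$.
- (d) If $\{q_{t_0}\not\sim_\gamma g_{t_0}\}$ has probability above $1/(2K'^2)$ under $\nu g_{t_0}/\nu[g_{t_0}]$, then some pair in this set is audited at time $t_0$.

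Conditionally on the past, each run violates (a) with probability at most $Te^{-L}$. By Markov's inequality, each audit violates (b) with probability at most $e^{-\xi\ell}\le e^{-L}$. (If $q_t(x)=0$, all outputs are zero.)

The set $U_t$ is determined before its audit points are drawn. Lemma 4.3 therefore bounds the failure probability of (c) at each time by $(1-1/(2\mathfrak n))^{2\mathfrak nL}\le e^{-L}$. Likewise, (d) fails with probability at most $e^{-L}$. A union bound shows that (a)–(d) hold in every pass, except with probability $4DM\ell Te^{-L}\le\delta$. We work on this event.

*Cuts retain the true functions.* We show by backward induction that, when the inspection reaches time $t$, every run is covered and not inflated at all times later than both $t$ and its launch time. The claim is vacuous at $t=T-1$.

Suppose it holds at $t$. Lemma 5.2(1) and (b) give $\tilde q(x)\sim_\xi q_t(x)$ for every audit at time $t$. Hence $f_t^*(x)\sim_{\eta+\xi}\tilde q(x)$, and a cut of the first kind retains $f_t^*$.

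Suppose no such cut occurs. Since $2\eta+2\xi\le\gamma$, every pair audited at time $t$ satisfies
$$f_t^*(x)\sim_\gamma g_t(x),\qquad q_t(x)\sim_\gamma g_t(x).\tag{4}$$
By (c), $f_t^*$ is not dangerous, so
$$q_t\le e^\eta f_t^*\le K'g_t\quad\text{on }U_t.\tag{5}$$
Every run launched earlier is therefore covered at time $t$. If one is inflated at $t$, then $t$ is its last inflated time, and Lemma 5.2(2) gives
$$\nu_t[f_t^*]\le e^\eta H_t\le 2e^\eta m_t/c=m_t/8 .$$
So a cut of the second kind also retains $f_t^*$. If no run is inflated at $t$, the claim holds at $t-1$.

*Cuts make progress.* A cut of the first kind keeps an interval of values that excludes the median. It removes at least half the mass of $V_t$.

For a cut of the second kind, let $Z(f)\doteq\nu_t[g_t\mathbf 1\{f\ge g_t\}]/m_t\in[0,1]$. Under $P_t$ conditioned on $V_t$, the median property gives $\mathbb EZ\ge1/2$. Hence $\Pr(Z>1/4)\ge1/3$. Since $\nu_t[f]\ge m_tZ(f)$, the cut removes at least a third of the mass.

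The product $\prod_tP_t(V_t)$ starts at 1 and stays at least $e^{-\Lambda}$. There are thus at most $\Lambda/\ln(3/2)\le3\Lambda$ cuts, and one of the $D$ passes returns a guide.

*The returned guide satisfies (3).* The first claim is (5). Write $q=q_{t_0}$, $m=\nu[g]$ and $H=\nu[q]$. If $m=0$, the second claim is trivial. Otherwise (4) and (d) give
$$\nu[g\,\mathbf 1\{q\not\sim_\gamma g\}]\le m/(2K'^2).$$
It follows that $H\ge e^{-\gamma}m/2$ and
$$\nu[q^2/g]\le e^\gamma H+K'^2\cdot\frac{m}{2K'^2}\le2e^\gamma H .$$
Multiplying by $m\le2e^\gamma H$ completes the proof. ∎

## 7. Unbiased Evaluation and Sample Complexity

The outputs of a successful pass may be biased, because the pass was selected for agreeing with its guide. We therefore use Algorithm 1 only to design the sampling of a separate population.

**Algorithm 2 (Evaluation).** Given $\varepsilon\in(0,1]$, set
$$N=\lceil32e^{2\gamma}BT/\varepsilon^2\rceil,\qquad \delta=\frac{\varepsilon^2}{8BT|\mathcal A|},\qquad \nu_0=\sum_a\pi_0(a\mid s_0)\,\delta_{(s_0,a)} .$$
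For $t=0,\dots,T-1$:

1. Run Algorithm 1 afresh on $\nu_t$, obtaining $g$.
2. Let $\mu$ be the equal mixture of $\nu_tg/\nu_t[g]$ and the uniform distribution on the support of $\nu_t$. If $\nu_t[g]=0$, use the uniform distribution alone.
3. Perform a step of size $N$, collecting $C_t$ and forming $\nu_{t+1}$.

Return $\hat J=\sum_tC_t$.

**Theorem 7.1 (Sample Complexity).** Algorithm 2 satisfies $\mathbb E\hat J=J$ on every MDP with nonnegative rewards. If Assumptions 1 and 2 hold with $\eta\le\gamma/4$, then
$$\mathbb V(\hat J)\le\varepsilon^2J^2 .$$
On every MDP, the number of calls is at most an absolute constant times
$$\frac{e^{2\gamma}BT^2}{\varepsilon^2}+\frac{e^\gamma BT^4K\,(T\mathfrak n+K^2)(1+\Lambda)\,L^3}{\xi^3},\tag{6}$$
where $L=O\big(\ln\big(2BT|\mathcal A|K\mathfrak n(1+\Lambda)/(\xi\varepsilon)\big)\big)$.

*Proof.* Let $H_t=\nu_t[q_t]$ and $G_t=\sum_{u<t}C_u+H_t$. Then $G_0=J$, $G_T=\hat J$, and $G_{t+1}-G_t=\Xi_t-H_t$. Whatever guide is returned, $\mu$ is positive on the support of $\nu_t$, and the step uses fresh calls. By Lemma 5.1, $(G_t)$ is a martingale. This proves unbiasedness.

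Now condition on the past and on $g$. The support of $\nu_t$ has at most $N|\mathcal A|$ points. The uniform component of $\mu$ therefore always gives
$$\mathbb V(\Xi_t)\le\frac BN\cdot2N|\mathcal A|\sum_x\nu_t(x)^2q_t(x)^2\le2B|\mathcal A|H_t^2 .$$
If (3) holds, the guided component gives $\mathbb V(\Xi_t)\le8e^{2\gamma}BH_t^2/N$. This includes the case $\nu_t[g]=0$, in which (3) forces $H_t=0$.

Average over $g$, and use Theorem 6.1 and $0\le H_t\le G_t$:
$$\mathbb E G_{t+1}^2\le\Big(1+\frac{8e^{2\gamma}B}{N}+2B|\mathcal A|\delta\Big)\mathbb EG_t^2\le\Big(1+\frac{\varepsilon^2}{2T}\Big)\mathbb EG_t^2 .$$
Hence $\mathbb E\hat J^2\le e^{\varepsilon^2/2}J^2\le(1+\varepsilon^2)J^2$.

The algorithm makes at most $TN+T^2DM\ell n$ calls. Substituting
$$n=O(e^{2\eta}BKT^2L/\xi^2),\qquad M=O\big(e^{2\eta}(T\mathfrak n+K^2)L\big),\qquad \ell=O(L/\xi)$$
gives (6). The bound on $L$ follows because $M\ell$ is at most quadratic in $L$. ∎

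For fixed $\gamma$, the class and the offline data affect only the second term of (6). That term depends on $\varepsilon$ only through logarithms.

**Theorem 7.2 (Characterization).** Let $\mathcal F$ be any finite class, with needle dimension $\mathfrak s$. Under Assumptions 1 and 2 with $\eta=0$, unbiased evaluation with variance at most $\varepsilon^2J^2$ is possible with
$$\tilde O\Big(\frac{BT^2}{\varepsilon^2}+BT^6\,\mathfrak s^{9/2}\ln(e|\mathcal F|)\Big)$$
calls, where $\tilde O$ hides the factor $L^3$. Conversely, $(\mathfrak s-17)/32$ calls are necessary already for $T=1$, $B=2$ and $\varepsilon=1/4$.

For classes $\mathcal F_d$ with $\ln|\mathcal F_d|$ polynomially bounded in $d$, the following are therefore equivalent.

1. The needle dimension $\mathfrak s(\mathcal F_d)$ is polynomially bounded in $d$.
2. At every horizon, unbiased evaluation with variance at most $\varepsilon^2J^2$ is possible with $\mathrm{poly}(d,T,B,\ln|\mathcal A|,1/\varepsilon)$ calls.
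3. At horizon one with $B=2$, some possibly biased procedure achieves $\Pr(|\hat J-J|\le J/2)\ge3/4$ with $\mathrm{poly}(d,\ln|\mathcal A|)$ calls.

*Proof.* For the upper bound, apply Theorem 7.1 with $\gamma=\mathfrak s^{-1/2}$, $K=\mathfrak s$ and $\Lambda=T\ln|\mathcal F|$. By definition, $\mathfrak n(\gamma,K)<\mathfrak s$.

For the lower bound, we may assume $s\doteq\mathfrak s-1\ge16$. By minimality, $\mathfrak n(s^{-1/2},s)\ge s$. Theorem 4.2(1) applies with $k\ge\lfloor s/(4e^{1/4})\rfloor\ge s/8$ and gives $Q\ge s/32$. By Chebyshev's inequality, this bound covers unbiased estimators with $\varepsilon=1/4$.

The upper bound gives (1)⇒(2), and Chebyshev's inequality gives (2)⇒(3). The instances in the lower bound have at most $|\mathcal F_d|$ actions, which gives (3)⇒(1). ∎

## 8. Examples

For familiar classes, the needle number is controlled by the rank of a matrix.

**Proposition 8.1 (Standard Classes).** In the upper bounds below, polynomial factors in $T$, $B$, $1/\varepsilon$, $\ln|\mathcal A|$ and $\ln|\mathcal F|$ are suppressed.

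1. *Linear classes.* If $\mathcal F$ lies in a $d$-dimensional linear space, then $\mathfrak s\le2d+2$. For every $\eta$, the cost is polynomial in $d$ and $e^\eta$.
2. *Log-linear classes.* If the functions are positive and their logarithms lie in a $d$-dimensional linear space, then $\mathfrak s\le2d+2$. For $\eta=1$, the cost is $\exp(O((d\ln d)^{1/3}))$, and some such classes require $\exp(\Omega(d^{1/3}))$ calls.
3. *Two exponentials.* Some classes of functions $1+e^{\langle\theta,z\rangle+b}$ on $\mathbb R^d$, with $\ln|\mathcal F|=O(d)$, require $e^{\Omega(d)}$ calls even when $\eta=0$.

The proof, in Appendix A.4, uses the near-orthogonal vectors familiar from additive misspecification (Du et al. 2020, Lattimore et al. 2020).

The last example concerns the episodic model of Liu et al. (2023). An *episodic procedure* starts every episode at $s_0$ and may choose its actions using all past observations.

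**Proposition 8.2 (Restarts Are Necessary).** For each $T\ge2$, there are a class with $|\mathcal F|=2^T$ and a family of MDPs with $|\mathcal A|=2^T$, $B=16$ and $\eta=0$, such that:

1. $\mathfrak n(1/4,3)\le2$, so Algorithm 2 uses $\mathrm{poly}(T,1/\varepsilon)$ calls.
2. On each MDP, per-decision importance sampling with its optimal behavior policy has variance at most $3J^2$ per episode.
3. Any episodic procedure with $\Pr(|\hat J-J|\le J/4)\ge3/4$ throughout the family needs at least $2^T/12$ episodes.

Appendix A.5 gives the construction. In this family an excellent behavior policy exists, but ordinary episodes cannot find it quickly. The eluder dimension of the class is at least $2^T-1$, and the coverability coefficient is at least $2^T$. Bounds in terms of either quantity are therefore exponential here.

## 9. Conclusion

Guarantees for behavior policy design have relied on value functions that are already accurate in a relative sense. With a restartable simulator, that requirement can be replaced by membership in a class of small needle dimension, and no class of large needle dimension can replace it. The resulting estimator stays unbiased when the assumptions fail.

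The result has three limits. We count simulator calls, and the algorithm may spend computation polynomial in $|\mathcal F|$ and $|\mathcal A|$. The upper and lower bounds agree only up to polynomial factors, including a factor $\ln|\mathcal F|$. Finally, the lower bound lets the number of actions grow with $\mathfrak s$, so for a fixed small action set we have proved sufficiency but not necessity.

## Appendix A. Proofs

### A.1. Proof of Theorem 4.2

Take a needle family indexed by $0,1,\dots,k$. There is one state, and action $i\in\{1,\dots,k\}$ has descriptor $z_i$. Let $\pi(i)=c_0/f_i(z_i)$, where $c_0$ is the normalizing constant.

For part 1, instance $j\in\{0,\dots,k\}$ gives action $i$ an exponential reward with mean $f_j(z_i)$. A zero mean denotes a zero reward. Both assumptions hold with $B=2$ and $\eta=0$. The values satisfy
$$J_j\ge c_0\quad(j\ge1),\qquad J_0=c_0\sum_{i=1}^k\frac{f_0(z_i)}{f_i(z_i)}\le\frac{c_0ke^\gamma}{K}\le\frac{c_0}4 .$$

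Under instance 0, some action $j$ is called with probability at most $Q/k$. Let $E$ be the event that action $j$ is never called and $\hat J<c_0/2$. Then
$$\Pr\nolimits_0(E)\ge\tfrac34-Q/k,\qquad \Pr\nolimits_j(E)\le\tfrac14 .$$
Modify instance $j$ by giving action $j$ its reward law from instance 0. This leaves the probability of $E$ unchanged.

For each action, the means in instance 0 and in the modified instance are either both zero or have ratio $e^u$ with $|u|\le2\gamma\le1$. One call therefore contributes at most $e^u-1-u\le4\gamma^2$ to the KL divergence. The chain rule and Pinsker's inequality give
$$\tfrac12\le Q/k+\gamma\sqrt{2Q}.$$
One of the two terms is at least $1/4$, which proves part 1.

For part 2, use deterministic rewards. In instance $j$, action $j$ pays $f_j(z_j)$ and every other action $i$ pays $y_i$. Assumption 2 holds with $\eta=\gamma$, and the bounds on the values are unchanged. The modified instance now equals instance 0, so $1/2\le Q/k$. ∎

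### A.2. Proof of Lemma 5.1

The summands $\zeta_i=W_i(R_i+v_{t+1}(S_i'))$ are independent and nonnegative, and
$$\mathbb E\,\Xi=\sum_{x:\mu(x)>0}\nu(x)q_t(x).$$
This proves the claims about the mean. Assumption 1 gives $\sum_i\mathbb E\zeta_i^2\le\sigma^2$, and hence the variance bound.

For $u\ge0$ we have $e^{-u}\le1-u+u^2/2$. Thus, for $b\ge0$,
$$\mathbb Ee^{-b\Xi}\le\exp\big(-b\,\nu[q_t]+b^2\sigma^2/2\big).$$
If $\sigma>0$, Markov's inequality with $b=\sqrt{2L}/\sigma$ gives the tail bound. If $\sigma=0$, then $\Xi=\nu[q_t]=0$ almost surely. ∎

### A.3. Proof of Lemma 5.2

By Lemma 5.1, the reward collected before time $u$ plus $H_u$ is a supermartingale. Hence $\mathbb EY_t\le q_t(x)$.

At the first step, $\sigma^2=Bq_t(x)^2/n$. At a covered time with $m_u>0$, the support condition of Lemma 5.1 holds, and
$$\sigma^2=\frac Bn\,m_u\,\nu_u[q_u^2/g_u]\le\frac{BK'}n\,m_uH_u .$$
At a covered time with $m_u=0$, we have $H_u=0$ and (2) is trivial. Since $2LBK'/n\le\alpha^2$, each required inequality fails with conditional probability at most $e^{-L}$. This proves the bound on the probability of regularity.

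Now fix a regular run. Inequality (2) implies
$$\sqrt{H_u}\le\sqrt{\Xi_u}+\alpha\sqrt{m_u}.$$
This is immediate if $\sqrt{H_u}\le\alpha\sqrt{m_u}$. Otherwise
$$\Xi_u\ge\sqrt{H_u}\big(\sqrt{H_u}-\alpha\sqrt{m_u}\big)\ge\big(\sqrt{H_u}-\alpha\sqrt{m_u}\big)^2 .$$

Suppose the run is covered at all times from $u$ on. We have $\Xi_w=C_w+H_{w+1}$ and $Y_w=C_w+Y_{w+1}$, with $H_T=Y_T=0$. Also, $C+(\sqrt Y+b)^2\le(\sqrt{C+Y}+b)^2$ for nonnegative $C,Y,b$. Backward induction gives
$$\sqrt{H_u}\le\sqrt{Y_u}+\alpha\sum_{w\ge u}\sqrt{m_w}.$$
If no time after $u$ is inflated, then $m_w\le cY_w\le cY_u$ for $w>u$. Since $\alpha T\sqrt c=\xi/3$, we obtain
$$H_u\le(1+\xi/3)^2\max\{Y_u,\ m_u/c\}.\tag{7}$$

If $u$ is inflated, the maximum is $m_u/c$, and $(1+\xi/3)^2\le16/9<2$. This proves part 2.

For part 1, (7) gives $H_{t+1}\le(1+\xi/3)^2Y_{t+1}$, which is also true when $t+1=T$. Therefore
$$(1-\alpha)q_t(x)\le C_t+H_{t+1}\le(1+\xi/3)^2Y_t .$$
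Since $\alpha\le\xi/12$, we have $(1+\xi/3)^2/(1-\alpha)\le e^{2\xi/3+\xi/6}\le e^\xi$. ∎

### A.4. Proof of Proposition 8.1

Let $A$ be a $k\times k$ matrix with unit diagonal and off-diagonal entries at most $\tau$ in absolute value. Then
$$k^2=(\operatorname{tr}A)^2\le\operatorname{rank}(A)\,\|A\|_F^2\le\operatorname{rank}(A)\,k\big(1+(k-1)\tau^2\big).$$
If $k=2d+2$ and $\tau\le k^{-1/2}$, the rank exceeds $d+1$.

*Linear classes.* From a needle family, form
$$A_{ji}=\frac{f_j(z_i)-y_i}{f_i(z_i)-y_i}.$$
This matrix has rank at most $d+1$, and we may take $\tau=(e^\gamma-1)/(K-1)$. Hence $\mathfrak n(\gamma,e^\gamma\sqrt{2d+2})\le2d+1$ for every $\gamma$.

The needle number is nonincreasing in $K$. Taking $\gamma=(2d+2)^{-1/2}$ therefore gives $\mathfrak s\le2d+2$. Taking $\gamma=\max\{4\eta,1\}$ in Theorem 7.1 gives the stated cost.

*Log-linear classes.* In a needle family of size at least two, all $y_i$ are positive. The matrix
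$$A_{ji}=\frac{\ln(f_j(z_i)/y_i)}{\ln(f_i(z_i)/y_i)}$$
has rank at most $d+1$, and we may take $\tau=\gamma/\ln K$. Choosing $\gamma=(2d+2)^{-1/2}$ and $K=2d+2$ gives $\mathfrak s\le2d+2$.

For $\eta=1$ and $d\ge3$, take $\gamma=4$ and $\ln K=17(d\ln d)^{1/3}$. Alon (2009) proves that if $k^{-1/2}\le\tau<1/4$, a matrix as above has rank at least $c_1\ln k/(\tau^2\ln(1/\tau))$, for an absolute constant $c_1>0$. So either $\mathfrak n<\tau^{-2}$ or $\ln\mathfrak n=O(d\tau^2\ln(1/\tau))$. In both cases $\ln\mathfrak n=O((d\ln d)^{1/3})$, and Theorem 7.1 gives the upper bound.

*Lower bounds.* Hoeffding's inequality and a union bound show that $\{\pm d^{-1/2}\}^d$ contains $\lfloor e^{d\tau^2/4}\rfloor$ vectors $z_j$ with $|\langle z_i,z_j\rangle|\le\tau$ for $i\ne j$. Set every $y_j=1$, and let $d$ be large.

- With $\tau=d^{-1/3}$, the functions $f_j(z)=\exp(d^{1/3}\langle z_j,z\rangle)$ form a $(1,e^{d^{1/3}}/2)$-needle family. Theorem 4.2(2) gives the lower bound $\exp(\Omega(d^{1/3}))$.
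- With $\tau=1/4$, the functions $f_j(z)=1+\exp(2d\langle z_j,z\rangle-d)$ form an $(e^{-d/2},e^d)$-needle family. Theorem 4.2(1) gives the lower bound $e^{\Omega(d)}$. ∎

### A.5. Proof of Proposition 8.2

Let $\mathcal A=\{1,\dots,2^T\}$, and let $\pi$ be uniform. The live states are the elements of $\mathcal A$ and the initial state $s_0=2^{T-1}+1/2$. There is also an absorbing dead state, where all rewards and all functions in the class vanish. Each pair is its own descriptor.

For $\theta\in\mathcal A$, put $h_\theta(s)=1+\mathbf 1\{s>\theta\}$. At live states define
$$f_\theta(s,a)=h_\theta(a)\quad(a\ne\theta),\qquad f_\theta(s,\theta)=16\cdot2^Th_\theta(s)-\sum_{a\ne\theta}h_\theta(a)\ge14\cdot2^T .$$
Let $\mathcal F=\{f_\theta:\theta\in\mathcal A\}$. In the MDP indexed by $\theta$, a live state $s$ behaves as follows.

- If $a=\theta$ or $t=T-1$, the reward is $f_\theta(s,a)$ and the next state is dead.
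- Otherwise the reward is zero. The next state is $a$ with probability $1/16$ and dead with probability $15/16$.

Backward induction gives $q_t=f_\theta$ and $v_t(s)=16h_\theta(s)$ at live states. Thus $\eta=0$ and $B=16$. Moreover, $J=16$ for half of the parameters and $J=32$ for the other half.

*Part 1.* Suppose $(z_j,y_j,f_{\theta_j})$, $j=1,2,3$, is a $(1/4,3)$-needle family. Each $z_j=(s_j,a_j)$ is live, and all functions are at least 1 there, so $y_j\ge e^{-1/4}$. Then $f_{\theta_j}(z_j)>3e^{-1/4}>2$, which forces $a_j=\theta_j$.

The parameters are distinct, so order them as $\theta_1<\theta_2<\theta_3$. Now $f_{\theta_1}(z_2)=2$ and $f_{\theta_3}(z_2)=1$ are both within a factor $e^{1/4}$ of $y_2$. This contradicts $e^{1/2}<2$.

*Part 2.* Let $u_t(s,a)$ be the conditional second moment of the reward plus the subsequent importance-sampling estimate. The optimal policy of Liu et al. (2023) is $\mu_t\propto\pi_t\sqrt{u_t}$. Under it, the second moment from state $s$ is $b_t(s)^2$, where $b_t(s)=\sum_a\pi_t(a\mid s)\sqrt{u_t(s,a)}$.

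We claim that $b_t\le2v_t$. At the last time, $b_{T-1}=v_{T-1}$. At an earlier time, $\sqrt{u_t(s,\theta)}=f_\theta(s,\theta)$, while for $a\ne\theta$,
$$\sqrt{u_t(s,a)}=b_{t+1}(a)/4\le8h_\theta(a)\le16 .$$
Hence $b_t(s)\le v_t(s)+16\le2v_t(s)$ at live states. The variance from $s_0$ is therefore at most $3J^2$.

*Part 3.* Consider a reference MDP with zero rewards, in which every action $a$ at a live state leads to state $a$ with probability $1/16$ and to the dead state otherwise. Draw $\theta$ uniformly. Couple a procedure's interactions with MDP $\theta$ and with the reference MDP. They agree unless the procedure plays $\theta$ at a live state or reaches a live state at time $T-1$.

A reference episode has fewer than two live steps in expectation, and the reference interaction is independent of $\theta$. Over $N$ episodes, the coupling therefore fails with probability at most
$$2N\,2^{-T}+N\,16^{-(T-1)}\le3N\,2^{-T}.$$
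The reference output is independent of $\theta$ and cannot be within relative error $1/4$ of both 16 and 32. The average success probability is thus at most $1/2+3N2^{-T}$. For this to reach $3/4$, we need $N\ge2^T/12$.

Finally, for $a<2^T$, the functions $f_a$ and $f_{2^T}$ agree on $(s_0,1),\dots,(s_0,a-1)$ and differ by a factor of at least $14\cdot2^T$ on $(s_0,a)$. This gives the bound on the eluder dimension stated in Section 8. The coverability coefficient is at least $|\mathcal A|=2^T$, because a policy may place all its mass on any first action. ∎
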